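# The Exact Convergence Exponent of Triply Stochastic Gradients with Clipped Kernel Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Triply Stochastic Gradient Descent (triply SGD) trains $l_p$ Multiple Kernel Learning (MKL) models from one data point, one kernel and one random feature per iteration. Li et al (2017) stated an $O(1/t)$ rate for it, assuming that the kernel weights are bounded away from zero. We enforce this assumption by clipping the weights, and determine the best rate that the resulting algorithm can guarantee. We consider smooth convex Lipschitz losses, bounded features, fixed regularization, a fixed number of kernels (at least two) and step sizes $\theta/t$. With the best clipping level and the best $\theta$, the worst-case mean squared error after $T$ iterations is $T^{-\min\{1,\,2(p+1)/(p+5)\}+o(1)}$. Thus exponent one is attainable exactly when $p\ge3$, and the exponent for $p=2$ is $6/7$. The lower bound comes from two linear kernels and four data points, on which gradient noise keeps a useful kernel near zero. The upper bound holds for general kernels and requires no balance among the optimal weights.

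## 1 INTRODUCTION

Multiple Kernel Learning fits a predictor together with a combination of $m$ base kernels. To make it scale, Li et al (2017) added kernel sampling to the doubly stochastic gradients of Dai et al (2014). Their algorithm multiplies the gradient of each kernel by the current weight of that kernel. The weight is a power of the norm of the component learned so far.

This rule creates feedback, because a small component receives small updates. The published analysis excludes the feedback by assuming that every inverse weight is at most a constant $C_q$. Nothing in the algorithm ensures this. One can enforce it by clipping, but clipping moves the solution. We ask whether the assumption can be removed, or the clipping made weak enough, without losing the $O(1/t)$ rate.

The answer changes at $p=3$. For smaller $p$, noise can hold a useful component near zero long after the data have revealed its value. We call this *starvation*. Strong clipping prevents starvation at the cost of bias, and no clipping level avoids both effects.

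For fixed $m\ge2$, smooth convex Lipschitz losses and bounded features, we establish two results about the clipped algorithm:

1. For $p<3$, every clipping level and every step constant $\theta\ge1$ give worst-case error at least $T^{-2(p+1)/(p+5)}$, up to logarithms. With very weak clipping and fixed $\theta$, the bound rises to $T^{-2(p-1)/(p+1)}$.

2. For every $p>1$, suitable tuning approaches the exponent $\min\{1,2(p+1)/(p+5)\}$ arbitrarily closely. Hence this exponent is exact.

Section 2 reviews the background. Section 3 specifies the algorithm, and Section 4 constructs the hard problem. Section 5 states and proves the theorems from three lemmas, whose proofs are in the appendices.

## 2 PRELIMINARIES

### 2.1 MULTIPLE KERNEL LEARNING

Let the kernels $k_1,\dots,k_m$ have Reproducing Kernel Hilbert Spaces (RKHS) $\mathcal H_r$ and random features satisfying $k_r(x,x')=\mathbb E_{\omega\sim\mathbb P_r}[\phi_\omega(x)\phi_\omega(x')]$. For $p>1$, put
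$$q=\frac{2p}{p+1},\qquad a=2-q=\frac2{p+1},\qquad \delta=1-a=\frac{p-1}{p+1}.$$
We write $|\cdot|$ for Hilbert norms. For $f=(f_1,\dots,f_m)$, let $|f|^2=\sum_r|f_r|^2$ and $\|f\|=(\sum_r|f_r|^q)^{1/q}$. Eliminating the kernel weights from $l_p$ MKL (Xu et al, 2010; Kloft et al, 2011) gives
$$\min_f\ R(f):=\mathcal L(f)+\frac\nu2\|f\|^2,\qquad \mathcal L(f)=\mathbb E\,l\Big(\sum_rf_r(x),y\Big).$$
We take $\nu=1$, which amounts to rescaling the loss and the step size. The minimizer is $f_*$, and $F_*=\sum_rf_{*,r}$.

### 2.2 STOCHASTIC METHODS

Li et al (2017) divide the step of kernel $r$ by $\psi_r=(\|f\|/|f_r|)^a$. Their Assumption A4 asks that $\psi_r\le C_q$ for all $f$. For $m\ge2$ this cannot hold as written, since one component may tend to zero while another stays fixed. It must therefore be imposed on the trajectory or enforced by clipping. Their bound needs $\theta$ at least of order $C_q$, and its constant then grows at least quadratically in $C_q$.

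Later triply stochastic methods, such as that of Geng et al (2019), use one kernel and have no such weights. Orabona et al (2012) and Afkanpour et al (2013) give guarantees for MKL with different updates, of mirror descent type. The update of Li et al is closer to iteratively reweighted least squares, whose smoothed deterministic form is analyzed by Beck (2015). We know of no earlier lower bound for this stochastic update, or rate for it without A4.

### 2.3 MULTIPLICATIVE NOISE

It is known that multiplicative noise can attract SGD to sparse points. The closest results are those of HaoChen et al (2021) and the stochastic collapse criterion of Chen et al (2023), which concern nonconvex models. Here the objective is strongly convex, and the duration of the attraction determines the rate.

The threshold $p=3$ corresponds to $a=1/2$, the threshold in Girsanov's (1962) example $dX=|X|^a\,dW$. Our proofs are in discrete time and use test functions in the manner of Lamperti (1960). We also use the following inequality of Pinelis (1994). Martingale differences in a Hilbert space with $|d_i|\le c_i$ satisfy
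$$\mathbb P\Big(\Big|\sum_i d_i\Big|\ge s\Big)\le2\exp\Big(-\frac{s^2}{2\sum_i c_i^2}\Big).\tag{1}$$

## 3 TRIPLY SGD WITH CLIPPED WEIGHTS

Algorithm 1 replaces $\psi_r$ by $\min\{\psi_r,C\}$. Its parameters are $C\ge1$ and $\theta\ge1$. We write
$$\varepsilon=1/C,\qquad N=C^{(3-p)_+/2}.$$

**Algorithm 1: ClippedTriplySGD$(C,\theta)$.** Start from $F_1=0$ and $f_{r,1}=0$ for all $r$. For $t=1,2,\dots$:

1. Draw a data point $(x_t,y_t)$, a uniform kernel index $r_t$ and $\omega_t\sim\mathbb P_{r_t}$.
2. Set $\gamma_t=\min\{1/2,\theta/t\}$ and $\beta_{r,t}=\max\{\varepsilon,(|f_{r,t}|/\|f_t\|)^a\}$. If $f_t=0$, read the ratio as $m^{-1/q}$.
3. Set $c_t=-m\gamma_t\beta_{r_t,t}\,l'(F_t(x_t),y_t)$.
4. Set $F_{t+1}=(1-\gamma_t)F_t+c_t\phi_{\omega_t}(x_t)\phi_{\omega_t}(\cdot)$.
5. Set $f_{r,t+1}=(1-\gamma_t)f_{r,t}+\mathbf 1\{r=r_t\}\,c_tk_r(x_t,\cdot)$ for all $r$.

Besides clipping, we have made three adjustments to the published pseudocode.

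- The factor $m$ makes kernel sampling unbiased. Omitting it is the same as running Algorithm 1 on the loss $l/m$.
- The norms are those of the exact-kernel expansions $f_{r,t}$, because random features need not lie in the RKHS. These norms can be maintained with $O(t)$ kernel evaluations per step. In our lower bounds the two expansions coincide.
- We define the weights at the origin and limit the first steps to $1/2$.

The coefficient of step $i$ in iterate $t$ is $\pi_t^i=\gamma_i\prod_{i<j<t}(1-\gamma_j)$. It is nondecreasing in $i$, because $1/\gamma_{i+1}-1/\gamma_i\le1$. For $t\ge2$,
$$\pi_t^i\le2\gamma_t,\qquad \sum_{i<t}\pi_t^i\le1,\qquad \sum_{i<t}\pi_t^i\gamma_i\le\frac{1}{t-1}\sum_{i<t}\gamma_i=O(\gamma_t\log t).\tag{2}$$
The last bound uses Chebyshev's sum inequality and $\gamma_i\le t\gamma_t/i$.

## 4 A PROBLEM THAT STARVES A KERNEL

Take $k_r(x,x')=x_rx'_r$ on $[-1,1]^m$, with the exact feature $x_r$. Use the one-sided Huber loss defined by
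$$-l'(z,y)=\min\{1,(y-z)_+\}.$$
Only the first two input coordinates will be nonzero. Hence $F_t(x)=u_tx_1+v_tx_2$, and $|u_t|,|v_t|\le m$.

For $0<h\le g\le1/2$, the problem $\mathsf P(h,g)$ has three equally likely types of example:

| Type | $(x_1,x_2)$ | $y$ | $-l'$ at $(u,v)$ |
|---|---|---|---|
| 1 | $(h,\xi)$, with $\xi=\pm1$ and $\mathbb E\xi=g$ | $2m+1$ | $1$ |
| 2 | $(1,1)$ | $0$ | $d_-=\min\{1,(-v-u)_+\}$ |
| 3 | $(1,-1)$ | $0$ | $d_+=\min\{1,(v-u)_+\}$ |

Kernel 1 has a weak noiseless signal, while kernel 2 has a noisy signal that is at least as strong. Types 2 and 3 sustain kernel 1 whenever kernel 2 is the larger one.

The minimizer satisfies
$$\operatorname{sgn}(u_*)|u_*|^\delta\|f_*\|^a=\frac{h+d_-+d_+}3,\qquad \operatorname{sgn}(v_*)|v_*|^\delta\|f_*\|^a=\frac{g+d_--d_+}3.$$
Thus $u_*>0$. If $v_*<u_*$, then $d_+=0$ and the second right side is at least the first, a contradiction. So $v_*\ge u_*$. Adding the equations gives $g/3\le2\|f_*\|\le4v_*$, that is,
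$$v_*\ge g/12.\tag{3}$$

## 5 ANALYSIS

Fix $m\ge2$, $p>1$ and $L,M,\kappa,\phi\ge1$. We consider all problems that satisfy the following conditions.

A1. The loss is convex in its first argument, and $l'$ is $L$-Lipschitz in that argument.

A2. $|l'|\le M$.

A3. $|k_r(x,x')|\le\kappa$ and $|\phi_\omega(x)\phi_\omega(x')|\le\phi$.

Define the worst-case error of Algorithm 1 by
$$\mathrm{Err}(T,C,\theta)=\sup_{\text{problems}}\ \sup_x\ \mathbb E|F_T(x)-F_*(x)|^2.$$
The positive constants $c,A$, and those hidden in $\lesssim$, may change from line to line. They may depend on the fixed quantities above and on $\eta$ below. They never depend on $T$ or $C$, and they depend on $\theta$ only where $\theta$ is said to be fixed.

**Theorem 5.1 (Lower Bounds)** *The following hold for all sufficiently large $T$.*

*(i) For all $p>1$, $C\ge1$ and $\theta\ge1$,*
$$\mathrm{Err}(T,C,\theta)\gtrsim C^{-(p+1)}+\min\{1,\theta/T\}.$$

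*(ii) For $p<3$ and all $C\ge1$, $\theta\ge1$,*
$$\mathrm{Err}(T,C,\theta)\gtrsim\frac{\min\{C,T^{2/(7-p)}\}^{(3-p)/2}}{T\log^AT}.$$

*(iii) For $p<3$, fixed $\theta\ge1$ and all $C\ge T^{4/(p^2-1)}$,*
$$\mathrm{Err}(T,C,\theta)\gtrsim T^{-2(p-1)/(p+1)}/\log^AT.$$

**Theorem 5.2 (Upper Bound)** *For every $p>1$ and $\eta\in(0,1]$ there is $\theta_0$ such that, for each fixed $\theta\ge\theta_0$ and all $C,T\ge1$,*
$$\mathrm{Err}(T,C,\theta)\lesssim T^\eta\Big(C^{-(p+1)}+\frac{C^{(3-p)_+/2}}T+\frac{C^2}{T^2}\Big).$$

**Corollary 5.3 (Exact Exponent)** *For every $p>1$,*
$$\inf_{C\ge1,\ \theta\ge1}\mathrm{Err}(T,C,\theta)=T^{-\min\{1,\,2(p+1)/(p+5)\}+o(1)}.$$

**Remarks.** For $p<3$, the two theorems match up to $T^\eta$ and logarithms throughout $C\le T^{2/(7-p)}$. The power $(3-p)/2$ of the constant in A4 is therefore sharp.

Part (iii) gives $T^{-2/3}$ at $p=2$. Li et al use $q=2\log m/(2\log m-1)$ in their experiments. With natural logarithms, (iii) applies to this choice once $m\ge5$, and its exponent is $2/(2\log m-1)$.

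The hard problem depends on $T$, as is usual for worst-case bounds. The obstruction belongs to the reweighted update: ordinary projected SGD solves $\mathsf P(h,g)$ at rate $O(1/T)$, uniformly in $h$ and $g$ (Nemirovski et al, 2009).

**Proof of Corollary 5.3:** For $p<3$, use Theorem 5.1(i) when $C\le T^{2/(p+5)}$ and (ii) otherwise. Theorem 5.2 with $C=T^{2/(p+5)}$ matches this bound. For $p\ge3$, use (i) and take $C=T^{1/(p+1)}$ in Theorem 5.2. In both cases let $\eta\to0$. □

**Proof of Theorem 5.1:** We use the kernels and loss of Section 4, and test at the second coordinate vector.

For the first term of (i), take the single example $x=(1,h)$, $y=2m+1$, with $h=(\varepsilon/2)^{\delta/a}$. Optimality gives $u_*^\delta\|f_*\|^a=1$ and $v_*^\delta\|f_*\|^a=h$. Thus $\|f_*\|\ge1$ and $v_*\le h^{1/\delta}=\varepsilon h/2$. However, $\mathbb Ev_T\ge\varepsilon h\sum_i\pi_T^i\ge3\varepsilon h/4$. The error is at least $(\varepsilon h/4)^2\gtrsim C^{-(p+1)}$.

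For the second term, take $x=(0,\xi)$ with a fair sign $\xi$, and $y=2m+1$. Then $v_*=0$ and $\beta_{2,t}\ge m^{-1/p}$. The last $\lfloor1/(2\gamma_T)\rfloor$ coefficients $\pi_T^i$ are at least $\gamma_T/4$. Hence $\mathbb Ev_T^2\gtrsim\sum_i(\pi_T^i)^2\gtrsim\gamma_T$.

For (ii), take $g$ as in case (I) of Lemma 5.4 below. If $C<T^{2/(p+5)}$ or $\theta>g^2T$, the claim follows from (i). Otherwise the lemma and (3) give error $\gtrsim g^2$. Case (II) gives (iii) in the same way. □

**Lemma 5.4 (Starvation)** *Let $p<3$ and let $A_0=A_0(p)$ be large enough. Choose the parameters in one of two ways.*

*(I) $C\ge T^{2/(p+5)}$, $C_1=\min\{C,T^{2/(7-p)}\}$, $N_1=C_1^{(3-p)/2}$, $g^2=N_1/(T\log^{A_0}T)$, $1\le\theta\le g^2T$ and $h=\theta/(gT)$.*

*(II) $C\ge T^{4/(p^2-1)}$, $\theta$ is fixed and $h=g=T^{-\delta}/\log^{A_0}T$.*

*Then, for large $T$, Algorithm 1 on $\mathsf P(h,g)$ satisfies $\mathbb P(v_T\le g/24)\ge c$.*

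For the upper bound we restrict the weights in the variational form of the regularizer. When $m\varepsilon^p\le1/4$, define
$$\Phi(f)=\min\Big\{\frac12\sum_r\frac{|f_r|^2}{\beta_r}:\ \beta_r\ge\varepsilon,\ \sum_r\beta_r^p\le1\Big\},\qquad J=\mathcal L+\Phi.\tag{4}$$
Let $\Delta(f)=J(f)-\min J$ and $\Delta_t=\Delta(f_t)$.

**Lemma 5.5** *$J$ is $\delta$-strongly convex, and its minimizer $f^\circ$ satisfies $|f^\circ-f_*|^2\lesssim\varepsilon^{p+1}$.*

**Lemma 5.6** *There is a constant $\bar\gamma>0$ with the following property. If $\gamma=\theta/t\le\bar\gamma$, $n=\lceil1/\gamma\rceil$ and $\lambda_t=\gamma^{-\eta}(N\gamma+C^2\gamma^2+\varepsilon^{2p})$, then*
$$\mathbb E\Delta_{t+n}\le(1-c)\mathbb E\Delta_t+A\lambda_t,\qquad \max_{t\le i\le t+n}\mathbb E\Delta_i\le\mathbb E\Delta_t+A\lambda_t.$$
*The constants do not depend on $\theta$.*

**Proof of Theorem 5.2:** By (2), the iterates and the error are bounded. We may therefore assume $m\varepsilon^p\le1/4$ and $T\ge t_1:=\lceil\theta/\bar\gamma\rceil$.

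Set $t_{k+1}=t_k+\lceil t_k/\theta\rceil$. Then $\lambda_{t_{k+1}}\ge(1+2/\theta)^{-2}\lambda_{t_k}\ge(1-c/2)\lambda_{t_k}$ if $\theta_0$ is large enough. Induction with Lemma 5.6 gives $\mathbb E\Delta_{t_k}\lesssim\lambda_{t_k}$, and hence $\mathbb E\Delta_T\lesssim\lambda_T$.

The difference $F_T(x)-\sum_rf_{r,T}(x)$ is a sum of bounded martingale differences with coefficients $\pi_T^i$. Its second moment is $O(\gamma_T)$ by (2). Lemma 5.5 and A3 now bound the error by $O(\gamma_T+\lambda_T+\varepsilon^{p+1})$, which proves the theorem. □

## 6 CONCLUSION

We have determined the best worst-case exponent of clipped triply SGD with steps $\theta/t$, under A1–A3 and for a fixed number of kernels. For $p\ge3$, clipping replaces the assumption of balanced weights at a cost of $T^{o(1)}$. For $p<3$, starvation forces a polynomial loss, and the exponent is $2(p+1)/(p+5)$. We have not determined the subpolynomial factors or the dependence on $m$ and $\nu$.

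## A PROOF OF LEMMA 5.4

In both cases, $h\le g$, $\theta\le g^2T$ and $\theta g^2\le T^{-c}$ for large $T$. In case (I) the last bound follows from $g=o(1/C_1)$ and $\theta\le N_1\le C_1$. Put $t_0=\lceil g^{-2}\rceil\le T$, and define
$$P_t=(h+\gamma_t/g)\log^3T,\qquad B_t=c_0(\gamma_t/g)^{1/\delta}P_t^{-a/\delta}\le c_0\gamma_t/g,$$
where $c_0\le1/24$ is a small constant. Since $B_T\le g/24$, it suffices to keep $v_t$ below $B_t/2$ on $[t_0,T]$ with constant probability.

We always have $u_t\ge0$, and
$$v_{t+1}=(1-\gamma_t)v_t+\gamma_t\beta_{2,t}(X_t+Y_t).$$
Here $X_t=m\xi_t\mathbf 1\{r_t=2,\text{ type 1}\}$ has mean $g/3$. The term $Y_t$ comes from types 2 and 3. It satisfies $Y_tv_t\le0$ and $|Y_t|\le m\min\{1,|v_t|\}$.

**Step 1: the sign at time $t_0$.** Let $E$ be the event that the first draw is kernel 1 with type 1, and $v_{t_0}\le0$. Let $\mathbb P_0$ be the law with fair signs $\xi_t$. Flipping all signs and exchanging types 2 and 3 maps $(u,v)$ to $(u,-v)$. Hence $\mathbb P_0(E)\ge1/(6m)$. Cauchy–Schwarz, applied to the first $t_0$ draws, gives
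$$\mathbb P(E)\ge\frac{\mathbb P_0(E)^2}{\mathbb E_0[d\mathbb P_0/d\mathbb P]}=\mathbb P_0(E)^2(1-g^2)^{t_0}\gtrsim1.$$

**Step 2: kernel 1 survives.** We show that on $E$, outside an event of probability $o(1)$,
$$u_t\ge ch\qquad(t_0\le t\le T).\tag{5}$$
Call draw $i$ favorable if $r_i=1$ and its type is 1, 2 or 3 according as $|v_i|\le2h$, $v_i<-2h$ or $v_i>2h$. If $u_i\le h$, a favorable draw adds at least $c\gamma_iu_i^ah^\delta$ to $(1-\gamma_i)u_i$. Indeed, $\|f_i\|\lesssim\max\{h,|v_i|\}$, while $-l'x_1\gtrsim\max\{h,|v_i|\}$.

Each draw is favorable with conditional probability $1/(3m)$. With probability $1-o(1)$, every interval in $[1,T]$ of length at least $\log^2T$ therefore has a favorable fraction of at least $1/(6m)$.

Fix $t\ge t_0$ and put $n=\lfloor t/(2\theta)\rfloor\gtrsim T^c$. On $[t-n,t)$ we have $\gamma_i\asymp1/n$ and $\prod(1-\gamma_i)\ge1/4$. Going backward from $t$, cut consecutive blocks of lengths $\lfloor n/(2k^2)\rfloor$, for $k=1,\dots,K=\lceil\log T/\log(1/a)\rceil$. Let $z_k$ be $\min\{1,u/h\}$ at the start of block $k$, and let $z_0$ be its value at $t$. The favorable draws give
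$$z_{k-1}\ge ck^{-2}z_k^a.$$
This also holds if $u$ exceeds $h$ within the block. On $E$ we have $u_2\ge h/2$, so $z_K\ge2^{-T}$. Therefore
$$\log z_0\ge\sum_{k\le K}a^{k-1}\log(ck^{-2})-a^KT\log2\ge-A,$$
which proves (5).

**Step 3: the iterate stays small.** Apply Hoeffding's exponential supermartingale with parameter $\pm g/(12m^2\gamma_t)$, using $\pi_t^i\beta_{2,i}\le2\gamma_t$. A union bound shows that, with probability $1-o(1)$, for all $j<t\le T$,
$$\Big|\sum_{j\le i<t}\pi_t^i\beta_{2,i}(X_i-g/3)\Big|\le\frac g3\sum_{j\le i<t}\pi_t^i\beta_{2,i}+\frac{A\gamma_t\log T}g.$$
If $v_t<0$, expand from the last $j<t$ with $v_j\ge0$. Since $Y_i\ge0$ for $j<i<t$, we get $v_t\ge-A\gamma_t\log T/g$. If $v_t>0$, the symmetric argument gives $v_t\lesssim gt\gamma_t+\gamma_t\log T/g$. For $t\le t_0$ this is $O(\gamma_t\log T/g)$.

Consequently $|v_t|\lesssim\gamma_t\log T/g$ before the first time $t\ge t_0$ with $v_t\ge B_t/2$. Also $u_t\le m\sum_{i<t}\pi_t^i(h+|v_i|)$. By (2), before that time,
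$$\|f_t\|\le P_t.\tag{6}$$

**Step 4: a barrier function.** Put $s_t=hC_1^{-1/a}$ in case (I), and $s_t=(\gamma_tg^{-a}\log T)^{1/\delta}$ in case (II). Let $b_t=(s_t/h)^a$. For $t_0\le t\le T$,
$$b_t\ge\varepsilon,\qquad \gamma_tb_t=o(s_t).\tag{7}$$
In case (I), this holds because $b_t=1/C_1$ and $\gamma_tb_t/s_t\le g^3TC_1^{(p-1)/2}\le gC_1$. In case (II), $b_t\ge T^{-a^2/\delta}=T^{-4/(p^2-1)}$ and $\gamma_tb_t/s_t=1/\log T$.

Let $V_t=W_t/B_t$, where $W_t(-\infty)=0$ and
$$W_t'(v)=\begin{cases}(1+v/s_t)_+,&v\le0,\\ (1-(v/B_t)^\delta)_+,&v\ge0.\end{cases}$$
Both $s_t$ and $B_t$ are nonincreasing, with successive ratios $1-O(1/t)$. Since $W_t$ is monotone in both parameters,
$$V_t(v)-V_{t-1}(v)\lesssim\frac{s_t+v_+}{tB_t}.\tag{8}$$

Stop at the first $t\ge t_0$ at which $v_t\ge B_t/2$, or (5) or (6) fails. Before then, write $d=v_{t+1}-v_t$ and omit time indices. By (5), $\beta_2\lesssim(\max\{s,|v|\}/h)^a$. Thus (7) gives $|d|\le|v|/2$ whenever $|v|\ge s$. There are three regions.

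*If $v\le-2s$,* then $V_t(v+d)=0$.

*If $s\le v<B/2$,* then $\mathbb E_td\le\gamma\beta_2g/3$. The two type-1 outcomes give $\mathbb E_td^2\gtrsim\gamma^2\beta_2^2$. Between $v$ and $v+d$ we have $W''\le-cB^{-\delta}v^{-a}$. Since $\beta_2\ge(v/P)^a$ and $B^\delta P^a=c_0^\delta\gamma/g$,
$$\mathbb E_tW(v+d)-W(v)\le(1/3-cc_0^{-\delta})\gamma\beta_2g.$$
Moreover $v/t\le g^2\beta_2P^aB^\delta\le\gamma\beta_2g$. For small $c_0$, the negative drift therefore absorbs (8).

*If $-2s<v<s$,* then $\beta_2\lesssim b$. Using $0\le W'\le1$, $W''\le1/s$, (8) and $1/t\le\gamma$, we obtain
$$\mathbb E_tV_t(v_{t+1})-V_{t-1}(v_t)\lesssim e_t:=\frac{\gamma_t^2b_t^2/s_t+\gamma_tb_tg+\gamma_ts_t}{B_t}.$$

The last inequality thus holds in all three regions. On $E$, the initial value of $V$ is $O(s_{t_0}/B_{t_0})$. If $v_t\ge B_t/2$, then $V_{t-1}(v_t)\gtrsim1$. By optional stopping, the probability of stopping in this way by time $T$, given $E$, is
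$$\lesssim s_{t_0}/B_{t_0}+\sum_{t_0\le t<T}e_t.\tag{9}$$

**Step 5: summation.** Let $\Lambda=\log^{3a/\delta}T$. In case (I), $B_t\gtrsim\gamma_t/(g\Lambda)$ and $b_t^2/s_t=1/(hN_1)$. So (9) is
$$\lesssim\Lambda\Big(C_1^{-1/a}+\frac{g^2T\log T}{N_1}+\frac{g^2T}{C_1}+\theta C_1^{-1/a}\Big).$$
In case (II), $e_t\lesssim s_t/B_t\lesssim\Lambda(g\log T)^{1/\delta}$, so (9) is $\lesssim\Lambda\log^{(1-A_0)/\delta}T$. Both bounds are $o(1)$ for large $A_0$.

By Steps 2 and 3, stopping for another reason on $E$ has probability $o(1)$. Step 1 completes the proof. □

## B THE CLIPPED OBJECTIVE AND PROOF OF LEMMA 5.5

Let $\rho=\rho(f)$ solve
$$\rho=\Big(\sum_r\max\{|f_r|,\rho\varepsilon^{1/a}\}^q\Big)^{1/q}.$$
Since $ap=q$ and $m\varepsilon^p\le1/4$, the right side is a $1/2$-contraction in $\rho$. Hence $\rho$ is well defined and Lipschitz in $f$, and
$$\|f\|\le\rho\le(1-m\varepsilon^p)^{-1/q}\|f\|\le\tfrac43\|f\|.\tag{10}$$
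From now on we write
$$\beta_r=\beta_r(f)=\max\{\varepsilon,(|f_r|/\rho)^a\},\qquad \beta_r(0)=m^{-1/p}.$$
These weights satisfy $\sum_r\beta_r^p=1$ and minimize $\sum_r(|f_r|^2/\beta_r+\rho^2\beta_r^p/p)$ over $\beta_r\ge\varepsilon$. They therefore attain (4). By (10), the weights of Algorithm 1 differ from them by a factor $1+O(\varepsilon^p)$.

The function $\Phi$ is convex, as a partial minimum of a jointly convex function. It lies below a quadratic that touches it at $f$. So it is differentiable, with gradient $w_r=f_r/\beta_r$. We have
$$|w_r|\le\rho\beta_r^{\delta/a},\quad\text{with equality if }\beta_r>\varepsilon.\tag{11}$$
Define
$$\mu=-\nabla\mathcal L(f),\qquad e=\nabla J(f)=w-\mu,\qquad D=\sum_r\beta_r|e_r|^2.$$
The map $\mu$ is bounded and Lipschitz. Convexity and the touching quadratic give
$$0\le J(f+d)-J(f)-\langle e,d\rangle\lesssim\sum_r|d_r|^2/\beta_r.\tag{12}$$
Taking $d_r=-c\beta_re_r$ shows that $D\lesssim\Delta$.

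**Lemma B.1** *For all $f,f'$, with $B_r=\max\{\beta_r(f),\beta_r(f')\}$,*
$$\Phi(f')\ge\Phi(f)+\langle w,f'-f\rangle+\frac\delta2\sum_r\frac{|f'_r-f_r|^2}{B_r}.$$

**Proof:** Add the constraints $\beta_r\le B_r$ to (4). This changes neither the values at $f,f'$ nor the gradient at $f$. Subtracting the quadratic form $\frac\delta2\sum_r|f_r|^2/B_r$ replaces $1/\beta_r$ by $1/\tilde\beta_r=1/\beta_r-c_r$, where $c_r=\delta/B_r$.

The constraints on $\tilde\beta$ are intervals together with $\sum_r(\tilde\beta_r/(1+c_r\tilde\beta_r))^p\le1$. The second derivative of a summand has the sign of $p-1-2c_r\tilde\beta_r$. This is nonnegative, because $c_r\tilde\beta_r\le\delta/a=(p-1)/2$. The feasible set is therefore convex, and so is the function left after subtraction. Its gradient inequality at $f$ is the claim. □

**Proof of Lemma 5.5:** Strong convexity follows from $B_r\le1$. Letting $\varepsilon\to0$ shows that $R$ is also $\delta$-strongly convex.

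At $f^\circ$ we have $w=\mu$, so $\rho\lesssim1$. If $f^\circ=0$, then $f_*=0$. Otherwise put $\tilde f_r=w_r(|w_r|/\rho)^{a/\delta}$. By (11), $\tilde f_r=f_r^\circ$ when $\beta_r>\varepsilon$. In the remaining components both norms are at most $\rho\varepsilon^{1/a}$. Thus
$$|\tilde f-f^\circ|+\big|\rho-\|\tilde f\|\big|\lesssim\rho\varepsilon^{1/a}.$$
The gradient of $\frac12\|\cdot\|^2$ at $\tilde f$ is $(\|\tilde f\|/\rho)^aw$. Hence $|\nabla R(\tilde f)|\lesssim\varepsilon^{1/a}$, and $|\tilde f-f_*|\lesssim\varepsilon^{1/a}$. Finally, $2/a=p+1$. □

The next lemma bounds the gap by $D$ and a contribution from the starved kernels.

**Lemma B.2** *Let $b_r(f)=(|\mu_r|/\max\{\rho,|\mu_r|\})^{a/\delta}$, with $b_r=0$ if $\mu_r=0$. Uniformly in $\chi\in(0,1]$,*
$$\Delta\lesssim\frac D\chi+\sum_{r:\ \beta_r<\chi b_r}|\mu_r|^2.$$

**Proof:** Suppose first that $\rho\ge4|\mu|$. Hölder's inequality gives $\sum_r\beta_r|w_r|^2\ge\|f\|^2$, so $\sqrt D\ge\|f\|-|\mu|\ge\rho/2$. Strong convexity and (11) give $\Delta\lesssim|e|^2\lesssim\rho^2\lesssim D$.

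Otherwise let $f'$ minimize $\Phi-\langle\mu,\cdot\rangle$, so that $\nabla\Phi(f')=\mu$. By (11), $\rho(f')\ge\max_s|\mu_s|\gtrsim\max\{\rho,|\mu_r|\}$, and hence $\beta_r(f')\lesssim\max\{\varepsilon,b_r\}$. Convexity of $\mathcal L$ and Lemma B.1 yield
$$\Delta\le\Phi(f)-\Phi(f')+\langle\mu,f'-f\rangle\lesssim\sum_r\max\{\beta_r,b_r\}|e_r|^2.$$
The terms with $\beta_r\ge\chi b_r$ sum to at most $D/\chi$. For the others, (11) gives $|w_r|\le|\mu_r|$, so $|e_r|\le2|\mu_r|$. □

## C PROOF OF LEMMA 5.6

A time subscript $i$ denotes evaluation at the $i$th iterate, and $\mathbb E_i$ conditions on the past. Let $I=[t,t+n)$ and $\ell=\log(1/\gamma)$. On $I$ we have $\gamma/2\le\gamma_i\le\gamma$. Here $o(1)$ refers to $\gamma\to0$.

### C.1 REDUCTION TO THE TIME SPENT NEAR ZERO

Absorb the factor $1+O(\varepsilon^p)$ between the two sets of weights into the stochastic gradient. Then
$$f_{r,i+1}=f_{r,i}+\gamma_i\beta_r(G_r-w_r),\qquad |G_r|+|w_r|\lesssim1.$$
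Put $\sigma_r(f)^2=m\,\mathbb E[l'(\sum_sf_s(x),y)^2k_r(x,x)]$. The function $\sigma_r$ is Lipschitz, and $|\mu_r|\le\sigma_r\lesssim1$. By A1,
$$|\mathbb E_iG_r-\mu_r(f_i)|+\big|(\mathbb E_i|G_r|^2)^{1/2}-\sigma_r(f_i)\big|\lesssim Z_i:=\Big\|F_i-\sum_sf_{s,i}\Big\|_{L^2}+\varepsilon^p,\tag{13}$$
where $L^2$ refers to the input distribution.

The function inside this norm is a sum of bounded martingale differences with coefficients $\pi_i^j$. Thus $\mathbb EZ_i^2\lesssim\gamma+\varepsilon^{2p}$. By (1), with probability at least $1-\gamma^2$, every $i\in I$ satisfies
$$Z_i\le\sqrt\gamma\,\ell+\varepsilon^p.\tag{14}$$
From (12) and (13),
$$\mathbb E_i\Delta_{i+1}\le\Delta_i-\tfrac12\gamma_iD_i+A(\gamma Z_i^2+\gamma^2).\tag{15}$$
Summing proves the second assertion of the lemma.

For the first assertion, fix a history at time $t$ for which $\Delta:=\Delta_t\ge\lambda_t$ and (14) holds throughout $I$ with conditional probability at least $19/20$. The other histories contribute $O(\lambda_t)$ to $\mathbb E\Delta_t$, since $\Delta_t\lesssim1$. By (15), it suffices to show
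$$Q:=\mathbb E_t\sum_{i\in I}\gamma_iD_i\gtrsim\Delta.\tag{16}$$

Choose small constants $c_1\gg c_2\gg c_3$, in this order. We may assume $Q\le c_3\Delta$. Let $M_i$ be the martingale part of $f_i-f_t$. Let $\tau$ be the first $i\in I$ at which (14) or one of the following fails, with $\tau=t+n$ if none does:
$$|f_i-f_t|^2+|\Delta_i-\Delta|\le c_2^2\Delta,\tag{17}$$
$$|M_i-M_j|\le\gamma\ell\sqrt{i-j}\qquad(t\le j\le i).\tag{18}$$

The increments of $f_i$ have size $O(\gamma)$ and conditional mean $O(\gamma(\sqrt{D_i}+Z_i))$. By (12), those of $\Delta_i$ have conditional mean $O(\gamma(D_i+Z_i^2+\gamma))$ and second moment $O(\gamma^2D_i+\gamma^4)$. Cauchy–Schwarz and Doob's inequality therefore bound the expected maximum of the left side of (17), up to $\tau$, by
$$A(Q+\gamma\ell^2+\varepsilon^{2p})\le(Ac_3+o(1))\Delta.$$
By (1), condition (18) fails with probability $o(1)$. Hence $\tau=t+n$ with conditional probability at least $3/4$.

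Call kernel $r$ *relevant* if $|\mu_r(f_t)|\ge c_1\sqrt\Delta$. For such a kernel write
$$g=|\mu_r(f_t)|,\qquad \rho_+=\max\{\rho_t,g\},\qquad U=g\,b_r(f_t),$$
so that $U^\delta\rho_+^a=g$. For $i<\tau$, (17) gives $\rho_i\le2\rho_+$ and $b_r(f_i)\asymp b_r(f_t)$.

**Lemma C.1** *If $r$ is relevant and $b_r(f_t)>\varepsilon$, then for $\chi\in(0,1]$,*
$$\gamma\,\mathbb E_t\#\{t\le i<\tau:\ |f_{r,i}|\le\chi U\}\lesssim\chi^{\delta/2}+o(1).$$

We prove this below. To deduce (16), take $\chi$ to be a small constant. In expectation, at least $n/2$ times $i<\tau$ lie outside all the sets counted by Lemma C.1. At such a time, every relevant kernel has $\beta_r(f_i)\gtrsim\chi^ab_r(f_i)$. This follows from $|f_{r,i}|>\chi U$, or directly from $\beta_r\ge\varepsilon$ if $b_r(f_t)\le\varepsilon$. Lemma B.2 gives
$$\Delta/2\le\Delta_i\le A\chi^{-a}D_i+Ac_1^2\Delta.$$
The last constant $A$ does not depend on $c_1$. For small $c_1$ we get $D_i\gtrsim\Delta$, which proves (16).

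### C.2 PROOF OF LEMMA C.1

Write $z_i=f_{r,i}$, $\beta=\beta_r(f_i)$ and $\sigma=\sigma_r(f_t)\ge g$. For $i<\tau$, (13), (14) and (17) give
$$|\mathbb E_iG_r-\mu_r(f_t)|\lesssim(c_2/c_1)g,\qquad \mathbb E_i|G_r|^2\asymp\sigma^2.\tag{19}$$
Since $g^2\gtrsim\lambda_t$,
$$g^2\gtrsim N\gamma^{1-\eta},\qquad g\varepsilon\gtrsim\gamma^{1-\eta/2}.\tag{20}$$

**Step 1: a slowly varying scale.** Put $\rho_-=\gamma\ell^3/g$. Before $\tau$, the drift of $f_i$ is $O(\gamma g)$, because $D_i\lesssim\Delta_i\lesssim g^2$. Combine this with (18) and $\ell\sqrt k\le gk+\ell^2/g$. For some constant $A_1$,
$$|\rho_i-\rho_j|\le A_1\gamma g(i-j)+\rho_-/2\qquad(t\le j\le i<\tau).$$
Start from $\hat\rho_t=\rho_t+\rho_-$. Let $\hat\rho_i$ be the point closest to $\rho_i+\rho_-$ within distance $A_1\gamma g$ of $\hat\rho_{i-1}$. If it is below its target, it has increased at full speed since it was last at or above the target. The symmetric statement also holds. Thus, for $i<\tau$,
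$$\hat\rho_i\ge\rho_-,\qquad \rho_i+\rho_-/2\le\hat\rho_i\le\rho_i+3\rho_-/2.$$

For a large constant $A_2$, set
$$\hat b_i=\max\{\varepsilon,(\rho_-/\hat\rho_i)^{a/\delta}\},\qquad s_i=A_2\sigma^2\gamma\hat b_i/g,\qquad s_{t-1}=s_t.$$
Write $\langle z\rangle=(|z|^2+s^2)^{1/2}$. Omitting the index $i$, we have
$$s=o(\hat\rho),\qquad |\log(s_i/s_{i-1})|\lesssim\gamma g/\hat\rho=o(1),\qquad \langle z\rangle\ge3^{-a/\delta}A_2\sigma^2\gamma\beta/g.\tag{21}$$
The first two bounds follow from the definitions. For the third, we may suppose $|z|<A_2\sigma^2\gamma\beta/g$, so that $|w_r|\le\rho_-$. It then suffices to show $\beta\le3^{a/\delta}\hat b$. This is immediate if $\beta=\varepsilon$ or $\rho\le\rho_-$. Otherwise it follows from (11) and $\hat\rho\le3\rho$.

**Step 2: a test function.** Let $\alpha=\min\{\delta/2,\eta/8\}$ and $\hat\mu=\mu_r(f_t)/g$. Define
$$H(z,s)=\langle\hat\mu,z\rangle\langle z\rangle^{\alpha-1}+\frac\alpha6|z|^{1+\alpha}\langle z\rangle^{-1}.$$
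The first term will gain from the drift, and the second from the noise near zero. Direct differentiation gives
$$|H|\le2|z|^\alpha,\qquad |\nabla H|\lesssim\langle z\rangle^{\alpha-1},\qquad \langle\nabla H,\hat\mu\rangle\ge\frac\alpha2\langle z\rangle^{\alpha-1},$$
$$|s\,\partial_sH|\lesssim\min\{|z|,s\}\langle z\rangle^{\alpha-1}.$$
For every $d$, we also have
$$H(z+d,s)-H(z,s)-\langle\nabla H,d\rangle\ge c\frac{|d|^2(|z|+|d|)^{\alpha-1}}{\langle z\rangle}-A|d|^2\langle z\rangle^{\alpha-2}.\tag{22}$$
To verify (22), suppose first that $|d|\le\langle z\rangle/2$. The Hessian of $|z|^{1+\alpha}$ is at least $\alpha|z|^{\alpha-1}$ times the identity. Its Taylor remainder, divided by $\langle z\rangle$, supplies the positive term. The remaining contributions are:

- the remainder of the first summand of $H$;
- $|z|^{1+\alpha}$ times the remainder of $\langle z\rangle^{-1}$;
- the product of the increments of $|z|^{1+\alpha}$ and $\langle z\rangle^{-1}$.

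Each is $O(|d|^2\langle z\rangle^{\alpha-2})$. If $|d|>\langle z\rangle/2$, every term in (22) obeys this same bound, so a large $A$ suffices.

**Step 3: its drift.** Take $d=\gamma_i(\beta G_r-z)$. Then $|d|\lesssim\gamma\beta$, and (19) gives
$$c\gamma^2\beta^2\sigma^2-\gamma^2|z|^2\le\mathbb E_i|d|^2\lesssim\gamma^2(\beta^2\sigma^2+|z|^2).$$
For small $c_2/c_1$, the first-order term has mean at least $c\gamma\beta g\langle z\rangle^{\alpha-1}-A\gamma|z|^\alpha$. By (21), a large $A_2$ makes the loss $A\gamma^2\beta^2\sigma^2\langle z\rangle^{\alpha-2}$ in (22) at most half of this gain. The terms containing $\gamma^2|z|^2$ cost $O(\gamma^2|z|^\alpha)$.

Changing $s_{i-1}$ to $s_i$ costs $o(\gamma\beta g\langle z\rangle^{\alpha-1})$, because
$$\min\{|z|,s\}/\hat\rho\le(|z|/\hat\rho)^a(s/\hat\rho)^\delta=o(\beta).$$
Altogether, for $i<\tau$,
$$\mathbb E_iH(z_{i+1},s_i)-H(z_i,s_{i-1})\ge c\gamma\Gamma_i-A\gamma|z_i|^\alpha,\tag{23}$$
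where
$$\Gamma=\beta g\langle z\rangle^{\alpha-1}+\gamma\beta^2\sigma^2(|z|+\gamma\beta)^{\alpha-1}/\langle z\rangle.$$

We next bound the size of $z$. We have $g\beta\lesssim U+|z|$. Indeed, if $\rho_t\le g$, then $U=g$. Otherwise $\rho_i\asymp\rho_+$ and $g\beta\lesssim g\varepsilon+U^\delta|z|^a$, with $g\varepsilon<U$. Since $\gamma\lesssim g^2$, it follows that
$$\mathbb E_i|z_{i+1}|^2\le|z_i|^2+A\gamma(U^2+|z_i|^2).$$
Let $\tau_0$ be the first $i<\tau$ with $|z_i|\le U$. If there is none, there is nothing to count. Conditionally on the history at $\tau_0$, iteration over at most $n$ steps gives $\mathbb E|z_{i\wedge\tau}|^2\lesssim U^2$ for $i\ge\tau_0$. Summing (23) yields
$$\gamma\,\mathbb E_t\sum_{\tau_0\le i<\tau}\Gamma_i\lesssim U^\alpha.\tag{24}$$

**Step 4: the drift is large near zero.** If $s\le|z|\le\chi U$, then
$$\Gamma\gtrsim g\rho_+^{-a}|z|^{\alpha-\delta}\ge U^\alpha\chi^{-\delta/2}.\tag{25}$$
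Now let $|z|<s$, and put $S=s/\sigma^2=A_2\gamma\hat b/g$. By (20), both $s$ and $\gamma\beta$ are $\gtrsim\gamma^2$. Therefore
$$\Gamma\gtrsim\gamma^{2\alpha}\Big(\frac{\beta g}s+\min\Big\{\frac\beta S,\frac{\gamma\beta^2}{|z|S}\Big\}\Big).$$
We show that the bracket is $\gtrsim\gamma^{-\eta/2}$. If $\hat b=\varepsilon$, then $\beta g/s\gtrsim g^2/\gamma$, which suffices by (20). Otherwise $S\le\rho_-(\rho_-/\hat\rho)^{a/\delta}$, and $\beta/S\gtrsim g\varepsilon/\gamma\gtrsim\gamma^{-\eta/2}$. The other entry of the minimum is where the threshold $p=3$ enters.

*If $p\le3$,* then $\beta^2/|z|\ge\beta^{2-1/a}/\hat\rho\ge1/(N\hat\rho)$, since $2-1/a=(3-p)/2$. Also $S\hat\rho\le\rho_-^2$, since $a\ge\delta$.

*If $p>3$,* then $2a<1$ and $|z|\lesssim S$. Hence $\beta^2/(|z|S)\gtrsim(S^\delta\hat\rho^a)^{-2}\ge\rho_-^{-2}$, and $N=1$.

In both cases,
$$\frac{\gamma\beta^2}{|z|S}\gtrsim\frac\gamma{N\rho_-^2}=\frac{g^2}{N\gamma\ell^6}\gtrsim\gamma^{-\eta/2}.$$
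Thus $\Gamma\gtrsim\gamma^{-\eta/4}$ whenever $|z|<s$. Combining this with (24), (25) and $U\lesssim1$ proves Lemma C.1, and with it Lemma 5.6. □
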